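# The Slowest Networks for Average Consensus with Metropolis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case convergence factor of distributed averaging with Metropolis weights, when the communication graph on $n\ge4$ nodes changes arbitrarily but is connected at every step. The worst case is attained by a double broom, i.e., a path with a bundle of leaves at each end. The only other extremal graphs are obtained by adding edges inside the bundles. The path itself is not the slowest graph for any $n\ge 8$. For large $n$, each extremal bundle has about $(3n^2/\pi^2)^{1/3}$ leaves, and the worst-case factor is $1-1/\tau_n$, where

$$\tau_n=\frac{3n^2}{\pi^2}+\frac65\Big(\frac{3}{\pi^2}\Big)^{2/3}n^{1/3}+\frac14+O(n^{-1/3}).$$

*Key words:* Average consensus; Metropolis weights; Convergence rate; Extremal graphs.

## 1 Introduction

Suppose that each of $n$ nodes holds a real number $x_i(0)$, and that every node is to learn the average $c$ of these numbers. At time $t$ the nodes communicate over an undirected graph $G(t)$ and perform the update

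$$x(t+1)=W_{G(t)}\,x(t). \tag{1}$$

Here $W_G$ is the *Metropolis matrix* of $G$. Its entry on an edge $\{i,j\}$ is $1/(1+\max\{d_i,d_j\})$, where $d_i$ is the degree of $i$. Its other off-diagonal entries vanish, and its rows sum to one.

Xiao, Boyd and Lall [9] proved that (1) converges to the average under a joint connectivity assumption. In [9, §3.3] they discussed when the convergence is geometric, in the sense that

$$\|x(t)-c\mathbf 1\|_2\le\gamma^t\,\|x(0)-c\mathbf 1\|_2,\qquad t=0,1,2,\ldots \tag{2}$$

for some $\gamma<1$, but gave no value for $\gamma$. We ask for the smallest $\gamma$ such that (2) holds for every $x(0)$ and every sequence of connected graphs. We call it $\gamma_n$, and write $\gamma_n=1-1/\tau_n$.

The order of $\tau_n$ is known to be $n^2$. Nonaka et al. [6] proved quadratic bounds on the hitting times of Metropolis walks, and Olshevsky [7] gave a quadratic bound for a lazy variant of (1). The best explicit bound that we know is $\tau_n\le4n^2$, due to Charron-Bost [3]. The path gives $\tau_n>3n^2/\pi^2$, and it also underlies the lower bound of Olshevsky and Tsitsiklis [8] for a more general class of algorithms. These two bounds on $\tau_n$ differ by a factor of about 13.

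The corresponding extremal problem has been studied for other weights. With a fixed weight on every edge, the path has the smallest spectral gap [5]. For the simple random walk, the largest relaxation time is $(1+o(1))n^3/54$ [2]. The case of regular graphs is the Aldous–Fill conjecture, treated in the recent preprints [1,10]. Metropolis weights pose a different difficulty. Deleting an edge can raise the weights of adjacent edges, so one cannot simply pass to a spanning tree.

In this note we identify the form of the slowest graphs for every $n\ge4$, and compute $\tau_n$ up to an additive error that tends to zero.

## 2 Metropolis resistances and double brooms

Let $G$ be connected. Write $D_i=1+d_i$, and call $r_{ij}=\max\{D_i,D_j\}$ the *resistance* of the edge $\{i,j\}$. The matrix $L=I-W_G$ satisfies

$$y^TLz=\sum_{\{i,j\}}(y_i-y_j)(z_i-z_j)/r_{ij},$$

where the sum is over the edges. The *relaxation time* $\tau(G)$ is the reciprocal of the smallest nonzero eigenvalue of $L$.

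For $a,b\ge1$ with $a+b<n$, the *double broom* $B(a,b)$ consists of a path on $n-a-b$ nodes, called the *handle*, with a bundle of $a$ leaves attached to its first node and a bundle of $b$ leaves attached to its last node. These two nodes are the *hubs*.

The path $P_n$ is $B(1,1)$, and all its resistances equal 3. Hence, for $n\ge4$,

$$\tau(P_n)=\frac{3}{4\sin^2(\pi/2n)}>\max\{n+1,\;2n-4\}. \tag{3}$$

The inequality holds because $\tau(P_4)>5$ and $\tau(P_n)>3n^2/\pi^2>2n-4$.

By the proof of [9, Lemma 1], every eigenvalue of $W_G$ is at least $-(1-2/n)$. Together with (3), this shows that the largest value of $\|W_G-\mathbf 1\mathbf 1^T/n\|_2$ over connected graphs is $1-1/\max_G\tau(G)$. This norm bounds the contraction in each step, and a constant sequence of graphs attains it. Therefore

$$\tau_n=\max\{\tau(G)\mid G\text{ connected on }n\text{ nodes}\}.$$

We call a graph *extremal* if it attains this maximum.

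We will use a standard fact about electrical networks (see [4] for background). Let $T$ be a tree, let $\mathbf 1^Tx=0$, and let $x(e)$ be the sum of $x$ over one component of $T-e$. If $Ly=x$, the potential $y$ drives a current of size $|x(e)|$ through $e$. So

$$\sum_e r_e\,x(e)^2=x^TL^\dagger x\le\tau(T)\|x\|_2^2, \tag{4}$$

with equality only if $Lx=x/\tau(T)$.

## 3 Worst-case convergence

The first theorem gives the structure of the slowest graphs, and the second gives their rate.

**Theorem 1** *For every $n\ge4$ we have $\tau_n=\max_{a,b}\tau(B(a,b))$. A graph is extremal if and only if it is obtained from an extremal double broom by adding a (possibly empty) set of edges, each joining two leaves of the same bundle.*

**Theorem 2** *The path is not extremal for any $n\ge8$. As $n\to\infty$,*

$$\tau_n=\frac{3n^2}{\pi^2}+\frac65\Big(\frac{3}{\pi^2}\Big)^{2/3}n^{1/3}+\frac14+O(n^{-1/3}), \tag{5}$$

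*and both bundles of every extremal double broom have $(1+o(1))(3n^2/\pi^2)^{1/3}$ leaves.*

Two consequences are worth noting.

- Since the matrices are symmetric, $1-1/\tau_n$ is the joint spectral radius of the family $W_G-\mathbf 1\mathbf 1^T/n$, with $G$ connected.
- Filling in both bundles shows that a barbell, i.e., two cliques joined by a path, is also extremal. Its cliques have size of order $n^{2/3}$.

To prove Theorem 1, we route the entries of an eigenvector of $G$ toward the cut where it changes sign (§3.1), and compare the energy of this flow with the sum (4) for a double broom (§3.2). Bounding eigenvalues by flows is classical. So is the observation that a node has neighbors in at most three consecutive distance layers, which is behind the quadratic bounds in [3,6]. The work here lies in arranging these estimates so that nothing is lost on an extremal graph. Theorem 2 is proved in §3.3.

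### 3.1 Flows through distance layers

Fix a connected graph $G$ on $n\ge4$ nodes. Write $\tau=\tau(G)$ and $\lambda=1/\tau$, and let $Lx=\lambda x$ with $x\ne0$. Define the two *sides*

$$V^+=\{i\mid x_i>0\},\qquad V^-=\{i\mid x_i\le0\}.$$

The sum of $|x_i|$ is the same on both sides, and we call it $F$.

The following notation refers to one side. We add a superscript $\pm$ when the side must be specified.

**Layers.** Let $V_l$, $l=1,\ldots,h$, be the nonempty sets of nodes of this side at distance $l$ from the other side. Let $V_0$ be the first layer of the other side. Put $n_l=|V_l|$ for $0\le l\le h$, and set $n_{h+1}=1$ by convention. Let

$$e_l=n_l-1,\qquad \rho_l=n_{l-1}+n_l+n_{l+1}=3+e_{l-1}+e_l+e_{l+1}.$$

A node $u\in V_l$, $l\ge1$, has $c_u\ge1$ neighbors in $V_{l-1}$, called its *parents*. Its other neighbors lie in its own layer or the next one, so

$$D_u\le c_u+n_l+n_{l+1}\le\rho_l. \tag{6}$$

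**Sorted entries.** Let $f_1\ge f_2\ge\cdots$ be the numbers $|x_i|$ on this side. The partial sums $F_k=f_1+\cdots+f_k$ are concave in $k$. Let $k_l$ be the number of nodes in $V_{l+1}\cup\cdots\cup V_h$, and put

$$p_l=F_{k_l+1},\qquad \eta_l=\sum_{k=k_l+2}^{k_l+n_l}f_k^2 .$$

**The flow.** Working from $V_h$ toward $V_1$, let $\varphi_u$ be $|x_u|$ plus the flow entering $u$. If $u\in V_l$ with $l\ge2$, then $u$ sends $\theta_{uv}=\varphi_u/c_u$ to each parent $v$. The flow stops in $V_1$. Define

$$C=\sum r_{uv}\theta_{uv}^2,\qquad S_l=\sum_{u\in V_l}\varphi_u^2,\qquad S_{h+1}=0.$$

Any $j\ge1$ nodes of $V_l$ have total $\varphi$ at most $F_{k_l+j}$. Thus the partial sums of the values $\varphi_u$, $u\in V_l$, taken in decreasing order, are bounded by those of the nonincreasing vector $g=(p_l,f_{k_l+2},\ldots,f_{k_l+n_l})$. Summation by parts gives $\sum\varphi_j^2\le\sum\varphi_jg_j\le\sum g_j^2$. Also, the total of $\varphi$ on $V_2$ is at most $F_{k_1}$. Hence

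$$S_l\le p_l^2+\eta_l,\qquad S_2\le F_{k_1}^2\le p_1^2\le F^2. \tag{7}$$

**Lemma 1** *On each side, $C\le\sum_{l=2}^h\rho_lS_l+e_0S_2$.*

**Proof.** Let $u\in V_l$, $l\ge2$, and let $v$ be a parent of $u$. By (6) and $n_{l+1}\ge1$,

$$D_v\le c_v+n_{l-1}+n_l\le\rho_l+c_v-1.$$

So $r_{uv}\le\rho_l+(c_v-1)$. The first term contributes $\rho_l\varphi_u^2/c_u$ to $C$ for each $u$. The second contributes at most $e_0S_2$ in total over $v\in V_1$, and at most $(c_v-1)\varphi_v^2$ for each other $v$.

A node $u\in V_l$, $l\ge2$, is therefore charged at most $(\rho_l/c_u+c_u-1)\varphi_u^2$. This is at most $\rho_l\varphi_u^2$, because $1\le c_u\le\rho_l$. ∎

The next lemma turns the last layer into a bundle and stretches the intermediate layers into a path. If $h\ge2$, put $a=n_h$ and

$$K=(a+2)\sum_{k=1}^af_k^2+(a-1)F_{a+1}^2+3\sum_{k=a+1}^{k_1}F_k^2 .$$

If $h=1$, put $a=1$ and $K=0$.

**Lemma 2** *On each side,*

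$$C+e_2p_1^2\le K+(e_0+e_1)S_2 .$$

*The inequality is strict if $e_l>0$ and $f_{k_l+2}>0$ for some $l$ with $2\le l<h$.*

**Proof.** For $h=1$ both sides vanish, so let $h\ge2$. Expand $\rho_l$ in Lemma 1, set aside $(e_0+e_1)S_2$, and apply the first inequality of (7) to the remaining terms. After regrouping,

$$C+e_2p_1^2-(e_0+e_1)S_2\le\sum_{l=2}^hM_l,$$

where $M_h=(3+e_h)(p_h^2+\eta_h)+e_hp_{h-1}^2$ and, for $2\le l<h$,

$$M_l=3p_l^2+e_l\big(p_{l-1}^2+p_l^2+p_{l+1}^2+\eta_{l+1}\big)+(3+e_l+e_{l+1})\eta_l .$$

The number $M_h$ equals the first two terms of $K$. The ranges $k_l<k\le k_l+n_l$, for $2\le l<h$, partition the range $a<k\le k_1$. So it suffices to show that

$$M_l\le3\sum_{k=k_l+1}^{k_l+n_l}F_k^2,\qquad 2\le l<h. \tag{8}$$

If $e_l=0$, this is an equality. Otherwise write $p=p_l$, $q=p_{l-1}$ and $\delta=f_{k_l+2}$. By concavity, $F_{k_l+1+j}\ge p+j(q-p)/n_l$ for $0\le j\le n_l$. Summing the squares gives

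$$3\sum_{j=1}^{e_l}F_{k_l+1+j}^2\ \ge\ e_l\Big(q^2+2p^2+p(q-p)-\frac{(q-p)^2}{2n_l}\Big). \tag{9}$$

Since $k_l\ge1$, we have $p\ge2\delta$. We also have $\delta\le q-p\le n_l\delta$ and $\eta_l\le\delta(q-p)$. Therefore

$$p(q-p)-\frac{(q-p)^2}{2n_l}\ge\frac32\delta(q-p)\ge\eta_l+\frac{\delta^2}{2}. \tag{10}$$

Next, $p-p_{l+1}$ is the sum of the numbers $f_k$ with $k_{l+1}+2\le k\le k_l+1$. Each of these lies between $\delta$ and $p_{l+1}$. Thus

$$p^2\ge p_{l+1}^2+3\eta_{l+1}+3f_{k_l+1}^2\ge p_{l+1}^2+\eta_{l+1}+(3+e_{l+1})\delta^2. \tag{11}$$

Substitute (10) into (9), apply (11) to one of the two copies of $p^2$, and use $e_l\delta^2\ge\eta_l$. This proves (8), with a margin of at least $e_l\delta^2/2$. ∎

The flows on the two sides need not meet on the same edges of the cut. We connect them by using the eigenvalue equation. Put

$$r=\max\{\rho_1^+,\rho_1^-\},\qquad \Delta^\pm=F-p_1^\pm .$$

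**Lemma 3** *We have $\tau\|x\|_2^2\le C^++C^-+rF^2-\tau F(\Delta^++\Delta^-)$.*

**Proof.** Fix a side, and let $X$ be the largest value of $|x_i|$ on $V_1$. Define $y_i=\max\{\pm x_i-X,0\}$ for all nodes $i$, where the sign is that of the side. Let $U=\sum_i|x_i|y_i=\pm x^Ty$. Since $y_i$ is a nondecreasing 1-Lipschitz function of $\pm x_i$,

$$y^TLy\le\pm x^TLy=\lambda U.$$

The vector $y$ vanishes on $V_1$ and on the other side. At every remaining node $u$, the net outflow is $|x_u|$. So, by the Cauchy–Schwarz inequality,

$$U=\sum\theta_{uv}(y_u-y_v)\le(C\,y^TLy)^{1/2}\le(C\lambda U)^{1/2}.$$

Hence $\tau U\le C$. Since $x_i^2\le|x_i|(y_i+X)$ on this side, adding the two sides gives

$$\tau\|x\|_2^2\le C^++C^-+\tau F(X^++X^-). \tag{12}$$

Now sum the equations $Lx=\lambda x$ over $V^+$. The edges between the sides have resistance at most $r$, and they meet every node of $V_1^+\cup V_1^-$. Summing over these edges, we get

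$$\lambda F=\sum_{\{u,v\}}\frac{|x_u|+|x_v|}{r_{uv}}\ge\frac1r\sum_{i\in V_1^+\cup V_1^-}|x_i| .$$

On each side, $\Delta$ is the sum of the $e_1$ smallest numbers $f_k$, so $\sum_{i\in V_1}|x_i|\ge X+\Delta$. Thus $X^++X^-\le\lambda rF-\Delta^+-\Delta^-$. Substituting this into (12) proves the lemma. ∎

### 3.2 Proof of Theorem 1

Let $G$ be extremal, so that $\tau\ge\tau(P_n)$. Put $\mu=\min\{e_2^+,e_2^-\}$. Then

$$r=3+e_1^++e_1^-+e_2^++e_2^--\mu .$$

On either side $e_0+e_1=e_1^++e_1^-$, and (7) gives

$$e_1^\pm\,(S_2^++S_2^-)\le e_1^\pm\big(F^2+(p_1^\pm)^2\big). \tag{13}$$

Combining (13) with Lemmas 2 and 3, we obtain

$$\tau\|x\|_2^2\le(3-\mu)F^2+(K^++Z^+)+(K^-+Z^-), \tag{14}$$

where, on each side,

$$Z=e_1(2F^2+p_1^2)+e_2(F^2-p_1^2)-\tau F\Delta .$$

We claim that

$$Z\le3\sum_{k=k_1+1}^{k_1+e_1}F_k^2 . \tag{15}$$

If $e_1=0$, then $\Delta=0$ and both sides vanish. Otherwise, concavity gives $F_{k_1+n_1-j}\ge F-j\Delta/e_1$ for $1\le j\le e_1$. The right side of (15) is then at least

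$$3e_1F^2-3(e_1+1)F\Delta+e_1\Delta^2 .$$

On the other hand, substituting $p_1=F-\Delta$ gives

$$Z\le3e_1F^2-2e_1F\Delta+e_1\Delta^2+(2e_2-\tau)F\Delta .$$

The difference between these two expressions is $F\Delta(\tau-n_1-2n_2)$. If $h=1$, then $n_1+2n_2\le n+1$. If $h\ge2$, then $n_1\ge2$ and $n_1+n_2\le n-1$, so $n_1+2n_2\le2n-4$. In both cases (3) proves the claim.

Let $N=k_1+n_1$ be the size of a side. By (14) and (15),

$$\tau\|x\|_2^2\le(3-\mu)F^2+H^++H^-, \tag{16}$$

where

$$H=\begin{cases}(a+2)\sum_{k=1}^af_k^2+(a-1)F_{a+1}^2+3\sum_{k=a+1}^{N-1}F_k^2, & h\ge2,\\[4pt] 3\sum_{k=1}^{N-1}F_k^2, & h=1.\end{cases}$$

**The comparison graph.** We build a tree $B$ on the same nodes. On each side, list the nodes by decreasing $|x_i|$. If $h\ge2$, attach the first $a$ nodes to node number $a+1$, and join nodes $a+1,\ldots,N$ in a path. If $h=1$, join all $N$ nodes in a path. Finally, join the last nodes of the two lists. The result is the double broom $B(a^+,a^-)$.

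Every edge of $B$ has resistance at least 3. On a side with $h\ge2$, every edge at the hub has resistance at least $a+2=3+(a-1)$. The values $|x(e)|$ on these edges are $f_1,\ldots,f_a$ and $F_{a+1}$.

The two extra terms $(a^\pm-1)(F^\pm_{a^\pm+1})^2$ fall on the same edge only when $h^\pm=2$ and $n_1^\pm=1$. That edge then has $|x(e)|=F$ and resistance exactly $3+(a^+-1)+(a^--1)-\mu$. So in all cases (16) and (4) give

$$\tau\|x\|_2^2\le\sum_{e\in B}r_e\,x(e)^2\le\tau(B)\|x\|_2^2,$$

where the resistances are those of $B$. Thus $B$ is extremal.

**The case of equality.** Since $\tau(B)\le\tau$, equality holds throughout, and $x$ is an eigenvector of $I-W_B$ with eigenvalue $\lambda$. For a leaf $i$ of $B$ with hub $j$, the eigenvalue equation reads

$$x_j=(1-\lambda D_j)x_i, \tag{17}$$

and $\lambda D_j\le n/\tau<1$. So $x$ is constant on each bundle. It is nonzero there, because each bundle contains an entry of largest modulus of its side. Along the handle $x$ is strictly monotone, since the drop across an edge $e$ is $\lambda r_e|x(e)|>0$. Hence $x$ has at most one zero entry.

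If $e_l>0$ with $2\le l<h$, then $k_l+2<N$. So $f_{k_l+2}>0$, and Lemma 2 is strict. If $e_1>0$ on either side, then (13) is strict, because $S_2^+\le(F^+_{k_1^+})^2<(p_1^+)^2$. Neither can happen.

Every layer is therefore a single node, except possibly the last layer of a side with $h\ge2$. This says that $G$ is isomorphic to $B$ with edges added inside the bundles.

Conversely, add such edges to an extremal double broom. Each former leaf still has smaller degree than its hub, so no existing resistance changes. Thus $L$ increases by a positive semidefinite matrix. By (17), this matrix annihilates the eigenvectors for $\lambda$, so the relaxation time is unchanged. This proves Theorem 1. ∎

### 3.3 Proof of Theorem 2

We parametrize small eigenvalues by $\lambda=\frac23(1-\cos\omega)$, with $0<\omega<\pi$ and $\lambda<1/n$. For an integer $m\ge2$, define

$$A_m=1-\Big(m^2+\frac m2+1\Big)\lambda+\Big(m-\frac12\Big)(m+1)\lambda^2,\qquad Y_m=\big(m-(m+1)\lambda\big)\sin\omega,$$

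$$\psi_m(\omega)=\arg(A_m+\mathrm iY_m)-m\omega .$$

Since $Y_m>0$, we take the argument in $(0,\pi)$. The function $\psi_m$ is continuous, and tends to zero with $\omega$.

**Lemma 4** *Let $m=a+1$ and $m'=b+1$, with $m+m'<n$. Then $\lambda\in(0,1/n)$ is an eigenvalue of $I-W_{B(a,b)}$ if and only if*

$$\Psi(\omega)=n\omega+\psi_m(\omega)+\psi_{m'}(\omega)$$

*is a positive integer multiple of $\pi$.*

**Proof.** Number the nodes from one bundle to the other, so that the hubs are $m$ and $n-m'+1$. For a vector $z$ and $m\le k\le n-m'$, let $J_k=(z_k-z_{k+1})/r_{k,k+1}$. Put $u_k=z_{k+1}+\frac32J_k$ if $k<n-m'$, and $u_k=z_k-\frac32J_k$ if $k>m$. The two definitions agree when both apply. Let

$$\zeta_k=u_k+\tfrac32\,\mathrm i\cot(\omega/2)\,J_k.$$

For $m<k\le n-m'$, the eigenvalue equation at node $k$ is $J_k=J_{k-1}+\lambda z_k$. Substitution shows that it is equivalent to $\zeta_k=e^{\mathrm i\omega}\zeta_{k-1}$.

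Up to a real scalar, the equations at the first $m$ nodes give the value 1 on the leaves, together with

$$z_m=1-(m+1)\lambda,\qquad J_m=\lambda\big(m-(m+1)\lambda\big).$$

Since $u_m=z_m-(m-\frac12)J_m$, this means $\zeta_m=A_m+\mathrm iY_m$. By symmetry, the equations at the last $m'$ nodes can be satisfied exactly when $\zeta_{n-m'}$ is a real multiple of $A_{m'}-\mathrm iY_{m'}$. So $\lambda$ is an eigenvalue exactly when

$$\arg(A_m+\mathrm iY_m)+(n-m-m')\omega+\arg(A_{m'}+\mathrm iY_{m'})\in\pi\mathbf Z.$$

The left side is positive and equals $\Psi(\omega)$. ∎

Since $\Psi(\omega)\to0$ as $\omega\to0$, the intermediate value theorem gives

$$\Psi(\omega)\ge\pi\quad\Longrightarrow\quad\tau(B(a,b))\ge1/\lambda, \tag{18}$$

and the second inequality is strict if the first is.

**The path is not extremal.** Let $n\ge8$, $m=m'=3$ and $\omega=\pi/n$. Then $\lambda=1/\tau(P_n)<0.051$. Using $\cos\omega=1-3\lambda/2$, we find

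$$Y_3\cos3\omega-A_3\sin3\omega=\lambda\,(2-42\lambda+75\lambda^2-36\lambda^3)\sin\omega .$$

The cubic is decreasing on $[0,0.051]$ and positive at $0.051$. So $\sin\psi_3>0$, and hence $\psi_3>0$, because $|\psi_3|<\pi$. By (18), $\tau(B(2,2))>\tau(P_n)$.

**Short handles.** Lemma 4 omits handles with one or two nodes. The first case is a star, with $\tau=n$. In the second, $m+m'=n$, say with $m\ge m'$. For a unit vector $x\perp\mathbf 1$, the leaf edges contribute at most $n$ to the sum in (4). The handle edge contributes at most

$$(m+1)\frac{mm'}{n}\le\frac{4n^2}{27}+\frac n4 .$$

Since $4/27<3/\pi^2$, these graphs are not extremal for large $n$.

**Expansion of $\psi_m$.** Let $\omega\le\pi/n$ and $2\le m\le n$, and put $s=m\omega\in[2\omega,\pi]$. Uniformly in $m$,

$$A_m=1-\frac{s^2}3-\frac{s\omega}6+O(\omega^2),\qquad Y_m=s\big(1+O(\omega^2)\big).$$

Let $g(s)=\arg(1-s^2/3+\mathrm is)-s$. Then $g(0)=0$ and

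$$g'(s)=-\frac{s^4}{9+3s^2+s^4}.$$

So $g(s)=-s^5/45+O(s^7)$, and $g(s)\le-c_0s^5$ on $[0,\pi]$ for a constant $c_0>0$.

The gradient of $\arg(A+\mathrm iY)$ is $(-Y,A)/(A^2+Y^2)$. For large $n$, we have $1/(A^2+Y^2)=1+O(s^2)$ on the segment from $(1-s^2/3,\,s)$ to $(A_m,Y_m)$. Therefore

$$\psi_m=g(s)+\frac{s^2\omega}6+O(s^4\omega+s\omega^2).$$

In particular $\psi_m\le-c_0s^5+O(s^2\omega)$, which is negative unless $s=O(\omega^{1/3})$. In that range, writing $s=(3\omega)^{1/3}v$ gives

$$\psi_m=3^{2/3}\omega^{5/3}\Big(\frac{v^2}6-\frac{v^5}{15}\Big)+O(\omega^{7/3}). \tag{19}$$

On $v\ge0$, the expression in parentheses has maximum $1/10$, attained only at $v=1$.

**The value of $\tau_n$.** Let $\omega_*\le\pi/n$ correspond to $\lambda=1/\tau_n$, and put $\epsilon_n=\frac15\,3^{2/3}(\pi/n)^{5/3}$. By Theorem 1 and Lemma 4, for large $n$ there is an extremal double broom, and every such broom has $\Psi(\omega_*)\ge\pi$. Hence (19) gives

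$$n\omega_*\ge\pi-\epsilon_n-O(n^{-7/3}).$$

For the reverse inequality, take $n\omega=\pi-\epsilon_n+c_1n^{-7/3}$, and let $m=m'$ be the integer nearest to $(3/\omega^2)^{1/3}$. For large $n$, (19) gives $2\psi_m=\epsilon_n+O(n^{-7/3})$, with an implied constant independent of $c_1$. If the constant $c_1$ is large enough, then $\Psi(\omega)\ge\pi$, and (18) gives $\omega_*\le\omega$. Thus

$$n\omega_*=\pi-\epsilon_n+O(n^{-7/3}).$$

Substituting this into $\tau_n=3/\omega_*^2+1/4+O(\omega_*^2)$ gives (5).

Finally, every extremal double broom satisfies

$$\psi_m(\omega_*)+\psi_{m'}(\omega_*)\ge\pi-n\omega_*=\epsilon_n+O(n^{-7/3}).$$

By (19), this forces $v=1+o(1)$ at both ends. Hence $m$ and $m'$ are both $(1+o(1))(3n^2/\pi^2)^{1/3}$. This proves Theorem 2. ∎

## 4 Concluding remarks

The exponent $2/3$ comes from a near tie. Suppose that the last $m$ nodes at one end of the network each send a unit of flow toward the middle. If they form a path, the energy is

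$$3\sum_{k=1}^mk^2=m^3+\tfrac32m^2+\tfrac12m.$$

If they form a hub with $m-1$ leaves, it is $(m+1)(m^2+m-1)=m^3+2m^2-1$. The cubic terms agree, and the hub gains about $m^2/2$. By (19), the variation of the eigenvector over these nodes costs an amount of order $m^5/n^2$. The two effects balance when $m$ is of order $n^{2/3}$. This calculation depends on the exact form $1/(1+\max\{d_i,d_j\})$ of the weights in [9], and we make no claim for other degree-based rules.

Our upper bound requires the graph to be connected at every step. The discussion in [9, §3.3] also allows sequences in which only the union of any $T$ consecutive graphs is connected. Using an extremal graph once every $T$ steps, with no communication in between, shows that the worst-case asymptotic factor for such sequences is at least $(1-1/\tau_n)^{1/T}$. We do not know whether this bound is sharp for $T>1$.
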